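# Cross-scale wavelet coherence: a short proof of identifiability and consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the cross-scale spectrum of Wu, Knight and Ombao is identifiable, and that their process-based estimators of spectrum and coherence are consistent. The second differences of the local covariance at the lags $\pm(2^j-2^{l-1})$ form a triangular system in the spectrum. This gives identifiability at once. It also controls the bias correction uniformly in the number of scales, so that consistency holds, with a rate, when all $\log_2T$ scales are used. The companion subprocess-based estimator is consistent when the true subprocesses are available and a fixed, sufficient number of scales is used. A counterexample shows that its claimed consistency with average-basis surrogates is false.

*Keywords:* Gram matrix; Haar wavelets; locally stationary time series; second differences.

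## 1 Introduction

This paper is motivated by the problem of measuring how fast activity in one channel of a nonstationary signal, such as an electroencephalogram, relates to slow activity in another. Wu, Knight and Ombao (2023), henceforth WKO, address it with the Haar wavelet model

$$
\mathbf X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}\mathbf V_j(k/T)\,\psi_{j,k}(t)\,\mathbf z_{j,k},\qquad t=1,\dots,T, \tag{1}
$$

in which innovations at different scales may be correlated. Their main result, stated as their Property 1 and Propositions 5, 8 and 9, has three parts:

- **(a)** the local covariance determines the cross-scale spectrum;
- **(b)** the process-based estimators of spectrum and coherence are consistent;
- **(c)** so are the subprocess-based estimators, computed from surrogates for the unobserved single-scale components.

The key difficulty is that the spectrum has two scale indices, whereas the covariance has only one lag index. WKO approach (a) in the Fourier domain. They evaluate several subfamilies of cross-correlation wavelets at chosen frequencies and then combine the subfamilies. They deduce (b) from the continuous mapping theorem, an argument which covers a correction matrix of fixed size, although the matrix in their estimator grows with $T$.

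The same-scale theory has a longer history. Nason, von Sachs and Kroisandt (2000) introduced locally stationary wavelet processes. They proved that the autocorrelation wavelets are linearly independent, and bounded the inverse Gram matrix in the Haar case. Van Bellegem and von Sachs (2008) analysed the averaged, corrected periodogram through a covariance approximation summed over lags and the operator norm of the covariance matrix. Our moment bounds follow their approach. Sanderson et al. (2010) and Park et al. (2014) developed the bivariate and multivariate models. Killick et al. (2020) studied cross-scale correlation wavelets and gave exact Haar formulae, including the Fourier form of (2) below. Subprocesses have since been applied to network data by Jiménez-Varón et al. (2026).

The contribution of this paper is to replace the Fourier argument by a triangular system, which comes from multiplying two trinomials. The only other ingredient is the familiar fact that the powers of two have distinct differences, that is, they form a Sidon set. One moment bound then serves both estimation procedures. We prove (a) and (b) under the assumptions of WKO, including the case of a growing correction matrix. We do not prove (c), because it is false for the average-basis surrogate. Instead we give a counterexample and prove a version that uses the true subprocesses. The model and all the estimators are due to WKO.

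Section 2 sets out the model and the identifiability results, and Section 3 treats estimation. Section 4 gives the counterexample and Section 5 concludes. Technical proofs are in Appendix A.

## 2 Cross-scale processes and their subprocesses

### 2.1 Haar wavelets

For $j\ge1$, let $\psi_j(n)$ equal $2^{-j/2}$ for $0\le n<2^{j-1}$, $-2^{-j/2}$ for $2^{j-1}\le n<2^j$, and zero at all other integers. Put $\psi_{j,k}(t)=\psi_j(k-t)$. The sequences $\psi_1,\psi_2,\dots$ are orthonormal in $\ell^2(\mathbb Z)$, and $\|\psi_j\|_1=2^{j/2}$. The polynomial $G_j(z)=\sum_n\psi_j(n)z^n$ satisfies

$$
(1-z)G_j(z)=2^{-j/2}\bigl(1-2z^{2^{j-1}}+z^{2^j}\bigr). \tag{2}
$$

The cross-correlation wavelets and their inner products are

$$
\Psi_{jl}(\tau)=\sum_n\psi_j(n)\psi_l(n-\tau),\qquad A_{jl;j'l'}=\langle\Psi_{jl},\Psi_{j'l'}\rangle .
$$

Thus $\Psi_{jl}$ has generating function $G_j(z)G_l(1/z)$ and vanishes outside $-2^l<\tau<2^j$. Moreover $|\Psi_{jl}|\le1$, $\Psi_{jl}(0)=\delta_{jl}$ and $\Psi_{jl}(-\tau)=\Psi_{lj}(\tau)$.

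For a pair of scales $\alpha=(j,l)$, write $|\alpha|=\max(j,l)$. For a fixed integer $h\ge0$, let

$$
\mathcal B_h=\{(j,l):|j-l|\le h\},\qquad \mathcal B_{h,J}=\{\alpha\in\mathcal B_h:|\alpha|\le J\}.
$$

Let $\tilde{\mathbf A}$ be the Gram matrix of $\{\Psi_\alpha:\alpha\in\mathcal B_{h,J}\}$, and $\mathbf A^{jj}$ that of $\Psi_{j1},\dots,\Psi_{jJ}$. The entry $A_{jl;jl'}$ of $\mathbf A^{jj}$ equals $A_{jj;ll'}$, the form used by WKO, since both are the constant term of $G_j(z)G_j(1/z)G_l(1/z)G_{l'}(z)$.

### 2.2 The process and its subprocesses

**Definition 1.** Let $T$ be a power of two. A *cross-scale multivariate locally stationary wavelet process* is a $P$-variate series of the form (1), convergent in mean square. The $\mathbf V_j$ are $P\times P$ transfer matrices. The innovations are centred, with

$$
\operatorname{Cov}(\mathbf z_{j,k},\mathbf z_{l,k'})=\delta_{kk'}\mathbf Q_{jl}(k/T),
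$$

where for each $u$ the blocks $\mathbf Q_{jl}(u)$ form a covariance matrix with $\mathbf Q_{jj}(u)=\mathbf I$. The *scale-$j$ subprocess* $\mathbf X_{j,t}$ is the $j$th term of the outer sum in (1). The *cross-scale spectrum* is $\mathbf S_{jl}=\mathbf V_j\mathbf Q_{jl}\mathbf V_l^\top$.

### 2.3 Local covariance and coherence

**Definition 2.** For channels $p,q$ and $u\in(0,1)$, the local covariances are

$$
\tilde c_j^{(p,q)}(u,\tau)=\sum_lS_{jl}^{(p,q)}(u)\Psi_{jl}(\tau),\qquad
\tilde c^{(p,q)}(u,\tau)=\sum_{j,l}S_{jl}^{(p,q)}(u)\Psi_{jl}(\tau).
$$

Wherever the denominator is positive, the coherence is

$$
\rho_{jl}^{(p,q)}(u)=\frac{S_{jl}^{(p,q)}(u)}{\bigl\{S_{jj}^{(p,p)}(u)\,S_{ll}^{(q,q)}(u)\bigr\}^{1/2}}. \tag{3}
$$

This definition presupposes that the local variance $\tilde c^{(p,p)}(u,0)=\sum_jS_{jj}^{(p,p)}(u)$ is finite, as we do throughout. The assumptions of WKO that we use are the following.

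- **(A1)** The spectrum is banded: $\mathbf S_{jl}\equiv\mathbf 0$ for $(j,l)\notin\mathcal B_h$.
- **(A2)** The entries of $\mathbf S_{jl}$ are Lipschitz with constant $L_{jl}$, and $\sum_{j,l}2^{j+l}L_{jl}<\infty$.
- **(A3)** The innovations are jointly Gaussian, and $\sup_{u\in(0,1)}\sum_\tau|\tilde c^{(p,q)}(u,\tau)|<\infty$ for all $p,q$.

**Remark 1.** As in the simulations of WKO, (A1) allows zeros inside the band. As in their proofs, (A2) applies at all the arguments $k/T$ occurring in (1). The Cauchy–Schwarz inequality gives $|S_{jl}^{(p,q)}|^2\le S_{jj}^{(p,p)}S_{ll}^{(q,q)}$. Hence each row $(S_{jl}^{(p,q)}(u))_l$ is square summable, and under (A1) the whole array is absolutely summable.

To treat the process and its subprocesses together, call $Y$ a *component* if it is a channel of either. For components $Y,Z$ from channels $p,q$, let $\gamma_{YZ}(u,\tau)$ be the sum of $S_{jl}^{(p,q)}(u)\Psi_{jl}(\tau)$ over the scales $j$ present in $Y$ and $l$ present in $Z$. Both $\tilde c$ and $\tilde c_j$ are of this form.

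The letter $K$ denotes a constant which may change from line to line. It may depend on the model and on the chosen components, but never on $T$, $J$, the smoothing window or the scales of the analysing wavelets.

**Proposition 1.** *Under (A1) and (A2), for components $Y,Z$, $1\le t\le T$ and $u\in(0,1)$,*

$$
\sum_{s=1}^T\bigl|\operatorname{Cov}(Y_t,Z_s)-\gamma_{YZ}(u,s-t)\bigr|\le K\bigl(|t/T-u|+T^{-1}\bigr).
$$

*Proof.* See Appendix A.1.

The next statement is part (a) of the main result.

**Property 1.** *Fix $u$ and the channels $p,q$, and omit them from the notation.*

*(i) For each $j$, the sequence $\tilde c_j$ determines $(S_{jl})_{l\ge1}$. The two are linked by $\langle\tilde c_j,\Psi_{jl}\rangle=\sum_{l'}A_{jj;ll'}S_{jl'}$, and $\mathbf A^{jj}$ is invertible for every $J$.*

*(ii) Among spectra satisfying (A1), the sequence $\tilde c$ determines $(S_{jl})_{j,l\ge1}$. The two are linked by $\langle\tilde c,\Psi_\alpha\rangle=\sum_\beta A_{\alpha;\beta}S_\beta$, and $\tilde{\mathbf A}$ is invertible for every $h$ and $J$.*

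*Proof.* See Appendix A.2.

**Remark 2.** Write $DF(\tau)=2F(\tau)-F(\tau-1)-F(\tau+1)$. The proof recovers each spectral value from finitely many values of $D\tilde c$. For $h=1$, for example,

$$
S_{l+1,l}=-2^{l-1/2}\,D\tilde c\,(3\cdot2^{l-1}),\qquad S_{l,l+1}=-2^{l-1/2}\,D\tilde c\,(-3\cdot2^{l-1}).
$$

The same equations give a quantitative version, which is needed only when the number of scales is unbounded.

**Property 2.** *Let $F=\sum_{\alpha\in\mathcal B_h}e_\alpha\Psi_\alpha$ with $\sum_\alpha|e_\alpha|<\infty$. Then, with $K$ depending only on $h$,*

$$
|e_\alpha|\le K\,2^{-|\alpha|/2}\|F\|_2\qquad\text{and}\qquad|e_\alpha|\le K\,|\alpha|\,2^{-|\alpha|}\|F\|_1 .
$$

*Proof.* See Appendix A.2.

## 3 Estimation theory

Throughout this section (A1)–(A3) hold, $2\le M\le T$, and $k/T\in[\varepsilon,1-\varepsilon]$ for a fixed $\varepsilon>0$, on which $K$ may depend. For components $Y,Z$, the wavelet coefficients and the smoothed periodogram at time $k$ are

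$$
d_{j,k}(Y)=\sum_{t=1}^TY_t\psi_{j,k}(t),\qquad
\tilde I_{jl}(Y,Z)=\frac1{2M+1}\sum_{m=-M}^Md_{j,k+m}(Y)\,d_{l,k+m}(Z).
$$

**Proposition 2.** *For every pair of scales $\alpha$,*

$$
\bigl|\mathbb E\tilde I_\alpha(Y,Z)-\langle\gamma_{YZ}(k/T,\cdot),\Psi_\alpha\rangle\bigr|\le K\frac{M+2^{|\alpha|}}T,\qquad
\operatorname{Var}\tilde I_\alpha(Y,Z)\le K\min\Bigl(1,\frac{2^{|\alpha|}}M\Bigr).
$$

*Proof.* See Appendix A.3.

### 3.1 Subprocess-based estimation

If the subprocesses were observed, the spectrum could be estimated by

$$
\hat S_{jl}^{\mathrm S;(p,q)}=\sum_{l'=1}^J\bigl[(\mathbf A^{jj})^{-1}\bigr]_{ll'}\,\tilde I_{jl'}\bigl(X_j^{(p)},X^{(q)}\bigr). \tag{4}
$$

**Proposition 3.** *Fix $j$, and fix $J$ so that $\mathbf S_{jl'}\equiv\mathbf 0$ for $l'>J$; any $J\ge j+h$ will do. For $l\le J$, the estimator (4) of $S_{jl}^{(p,q)}(k/T)$ has root mean squared error $O(M/T+M^{-1/2})$.*

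*Proof.* By Proposition 2, each of the $J$ periodograms in (4) estimates $\langle\tilde c_j^{(p,q)},\Psi_{jl'}\rangle$ with this error. By Property 1(i), the fixed matrix $(\mathbf A^{jj})^{-1}$ maps these targets to the spectrum. ∎

### 3.2 Process-based estimation

The process-based estimator needs only the observed series. It is

$$
\hat S_\alpha^{\mathrm P;(p,q)}=\sum_{\beta\in\mathcal B_{h,J}}\bigl[\tilde{\mathbf A}^{-1}\bigr]_{\alpha\beta}\,\tilde I_\beta\bigl(X^{(p)},X^{(q)}\bigr),\qquad\alpha\in\mathcal B_{h,J}, \tag{5}
$$

and is set to zero outside the band. The next two propositions are part (b) of the main result.

**Proposition 4.** *Let $J=\log_2T$, or let $J$ be fixed with no spectrum beyond scale $J$. Then, for all $\alpha\in\mathcal B_{h,J}$ and all $p,q$,*

$$
\Bigl\{\mathbb E\bigl|\hat S_\alpha^{\mathrm P;(p,q)}-S_\alpha^{(p,q)}(k/T)\bigr|^2\Bigr\}^{1/2}\le K\Bigl(\frac MT+\frac{\log M}{\sqrt M}\Bigr).
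$$

*In particular, (5) is consistent and asymptotically unbiased whenever $M\to\infty$ and $M/T\to0$.*

*Proof.* For fixed $J$, repeat the proof of Proposition 3 with Property 1(ii). For $J=\log_2T$, see Appendix A.4.

### 3.3 Coherence estimation

Let $\hat\rho_{jl}^{(p,q)}(u)$ be obtained by inserting spectral estimates at $k=\lfloor uT\rfloor$ into (3). Give it any value if one of the two estimates in the denominator is not positive.

**Proposition 5.** *Fix $u\in(0,1)$, scales $j,l$ and channels $p,q$ for which (3) is defined. Use (5) with $J$ as in Proposition 4, or (4) with a fixed $J\ge\max(j,l)+h$. If $M\to\infty$ and $M/T\to0$, then*

$$
\hat\rho_{jl}^{(p,q)}(u)-\rho_{jl}^{(p,q)}(u)=O_P\Bigl(\frac MT+\frac{\log M}{\sqrt M}\Bigr)=o_P(1).
$$

*Proof.* By (A2), replacing $k/T$ by $u$ changes the spectrum by $O(1/T)$. The map $(x,y,w)\mapsto x/\sqrt{yw}$ is Lipschitz near any point with $y,w>0$. Now apply Proposition 3 or 4. ∎

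## 4 A counterexample for surrogate subprocesses

Since $\mathbf X_j$ is not observed, WKO replace it in (4) by the average-basis projection of the data onto scale $j$. They describe this projection in words, citing Abramovich et al. (2000), and we take its standard meaning. It is the orthogonal projection onto the decimated scale-$j$ wavelets, averaged over the $2^j$ shifts of the grid (see also Percival and Walden, 2000, Chapter 5). Away from the ends of the sample,

$$
\tilde X^{(p)}_{j,t}=2^{-j}\sum_kd_{j,k}(X^{(p)})\psi_{j,k}(t),\qquad\text{so that}\qquad
\tilde X^{(p)}_{1,t}=\tfrac14\bigl(2X^{(p)}_t-X^{(p)}_{t-1}-X^{(p)}_{t+1}\bigr). \tag{6}
$$

**Proposition 6.** *Consider the stationary bivariate Gaussian process with*

$$
\mathbf S_{11}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\mathbf S_{22}=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},
$$

*and all other $\mathbf S_{jl}$ equal to zero. It satisfies (A1)–(A3) and has $\rho_{11}^{(1,2)}=0$. Take $k=T/2$, $M=\lfloor\sqrt T\rfloor$ and any $J=J(T)$ with $2\le J\le\log_2T$. If (4) is computed with $\tilde X_j$ in place of $X_j$, then*

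$$
\Pr\bigl\{\hat\rho_{11}^{(1,2)}(1/2)>1/9\bigr\}\longrightarrow1 .
$$

*Proof.* See Appendix A.5.

**Remark 3.** The example contradicts Proposition 5 of WKO and the subprocess half of their Proposition 9. The error is in the proof of their Proposition 4, which infers from uniqueness of the spectrum that $\tilde X_j-X_j$ has variance $O(1/T)$. In the example, $\tilde X_1-X_1$ has the independent summand $\frac14DX_2$, whose variance is a positive constant.

WKO themselves observe a shift caused by the surrogate. In their Scenario 2, Case 1, the mean squared bias of the cross-scale coherence is $0.128$, $0.119$ and $0.116$ at $T=512$, $1024$ and $4096$.

## 5 Discussion

Haar cross-correlation wavelets are piecewise linear, and the positions of their corners reveal both scales. This explains why a covariance with one lag index can determine a spectrum with two scale indices, and why the bias correction stays stable as scales are added. The argument is specific to the Haar family, which is also the setting of WKO, and the rates are for a fixed bandwidth $h$. Proposition 6 concerns the surrogate (6) with the correction (4), and leaves open whether a different surrogate or correction is consistent.

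## Appendix A (Technical proofs)

### A.1 Covariance approximation

**Proof of Proposition 1.** By Definition 1,

$$
\operatorname{Cov}\bigl(X_{j,t}^{(p)},X_{l,s}^{(q)}\bigr)=\sum_{n=0}^{2^j-1}S_{jl}^{(p,q)}\Bigl(\frac{t+n}T\Bigr)\psi_j(n)\,\psi_l(n-s+t).
$$

Replacing the argument of the spectrum by $u$ gives $S_{jl}^{(p,q)}(u)\Psi_{jl}(s-t)$. The absolute errors, summed over $s$, total at most

$$
L_{jl}\bigl(|t/T-u|+2^j/T\bigr)\|\psi_j\|_1\|\psi_l\|_1\le2^{h/2}\,2^{j+l}L_{jl}\bigl(|t/T-u|+T^{-1}\bigr),
$$

because $j\le(j+l+h)/2$ on the band. Sum over the relevant pairs in $\mathcal B_h$ and use (A2). ∎

### A.2 Covariance–spectrum characterisation

**Proof of Property 1.** The linking equations follow by pairing the series in Definition 2 with a finitely supported $\Psi$. In each part it remains to show that a combination $F$ of the relevant $\Psi$'s vanishes only if its coefficients do. Applied to the difference of two spectra, this gives uniqueness. Applied to finite combinations, it shows that the Gram matrix is invertible.

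(i) Let $F=\sum_le_l\Psi_{jl}$ with $0\ne e\in\ell^2$. By orthonormality, $g=\sum_le_l\psi_l$ is nonzero. Let $n_0\ge0$ be the first point of its support. Since $F(\tau)=\sum_n\psi_j(n)g(n-\tau)$, we have

$$
F(2^j-1-n_0)=\psi_j(2^j-1)\,g(n_0)\ne0.
$$

(ii) Let $F=\sum e_{jl}\Psi_{jl}$, where $e$ is absolutely summable and supported on $\mathcal B_h$. Put $b_{jl}=2^{-(j+l)/2}e_{jl}$, and $b_{jl}=0$ if either index is $0$. The operator $D$ multiplies generating functions by $(1-z)(1-1/z)$. So (2) gives, coefficient by coefficient,

$$
\sum_\tau DF(\tau)z^\tau=\sum_{j,l}b_{jl}\bigl(1-2z^{2^{j-1}}+z^{2^j}\bigr)\bigl(1-2z^{-2^{l-1}}+z^{-2^l}\bigr). \tag{7}
$$

Every exponent on the right has the form $x-y$ with $x,y\in\{0,1,2,4,\dots\}$. For $j>l\ge1$, the binary expansion of $2^j-2^{l-1}$ is a block of at least two ones followed by zeros. Its only such representation is therefore $(x,y)=(2^j,2^{l-1})$, and

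$$
DF(2^j-2^{l-1})=-2b_{jl}+\bigl(b_{j,l-1}+4b_{j+1,l}-2b_{j+1,l-1}\bigr),\qquad j>l. \tag{8}
$$

The number $2^{j-1}$ has exactly two representations, $(2^j,2^{j-1})$ and $(2^{j-1},0)$. Hence

$$
DF(2^{j-1})=-4b_{jj}+b_{j-1,j-1}+R_j, \tag{9}
$$

where

$$
R_j=b_{j,j-1}+4b_{j+1,j}-2b_{j+1,j-1}+\sum_{l\ne j-1}b_{j-1,l}-2\sum_{l\ne j}b_{jl}
$$

contains only off-diagonal entries.

Suppose that $F=0$. The bracketed entries in (8) lie further from the diagonal than $b_{jl}$, and all entries outside the band vanish. Downward induction on $j-l=h,\dots,1$ gives $b_{jl}=0$ for $j>l$. Replacing $F(\tau)$ by $F(-\tau)$ transposes $b$, so the same holds for $j<l$. Now (9) reads $4b_{jj}=b_{j-1,j-1}$, and $b_{00}=0$. Thus $b=0$. ∎

**Proof of Property 2.** Let $r\in\{1,2\}$ with $\|F\|_r<\infty$, and put $\lambda=2^{-1-1/r}$. We bound the left sides of (8) and (9) and repeat the induction.

By (7), the positive lags at which $DF\ne0$ belong to

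$$
\mathcal C=\{2^s(2^i-1):s\ge0,\ 1\le i\le h+1\}.
$$

Each $\tau\in\mathcal C$ is divisible by a power of two exceeding $2^{-h-1}\tau$. Two distinct elements of $\mathcal C$ therefore differ by at least $2^{-h-1}$ times the smaller one.

Take $\tau=2^j-2^{l-1}\in\mathcal C$ with $0\le j-l\le h$, and let $w$ be its distance to the nearest other point of $\mathcal C\cup\{0\}$. Whether or not that point lies below $\tau/2$, we get $w\ge2^{-h-2}\tau\ge2^{j-h-3}$.

The sequence $F$ is affine on $[\tau-w,\tau]$ and on $[\tau,\tau+w]$, and $DF(\tau)$ is the difference of the two slopes. Let $I$ be either interval and $\sigma$ the slope on it. Pairing points symmetric about the midpoint of $I$, and then using Hölder's inequality, gives

$$
\frac{|\sigma|w^2}4\le\frac{|\sigma|}2\sum_{i=0}^w|w-2i|\le\sum_{t\in I}|F(t)|\le(2w)^{1-1/r}\|F\|_r .
$$

Consequently $|DF(2^j-2^{l-1})|\le K\lambda^j\|F\|_r$.

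The $h$ induction steps in (8), together with transposition, now give $|b_\alpha|\le K\lambda^{|\alpha|}\|F\|_r$ off the diagonal. Hence $|R_j|\le K\lambda^j\|F\|_r$, and (9) yields

$$
\bigl|4^jb_{jj}-4^{j-1}b_{j-1,j-1}\bigr|\le K(4\lambda)^j\|F\|_r .
$$

Telescoping bounds the diagonal entries. Altogether, for every $\alpha$ with $|\alpha|=n$,

$$
|e_\alpha|\le2^n|b_\alpha|\le K2^{-n}\|F\|_r\sum_{i=1}^n(4\lambda)^i .
$$

Finally, $4\lambda=\sqrt2$ when $r=2$, and $4\lambda=1$ when $r=1$. ∎

### A.3 Moments of the smoothed periodogram

**Proof of Proposition 2.** Write $\alpha=(j,l)$, $n=|\alpha|$ and $\gamma=\gamma_{YZ}(k/T,\cdot)$. Put $\xi_m=d_{j,k+m}(Y)$ and $\eta_m=d_{l,k+m}(Z)$. We use Schur's test: a matrix whose absolute row and column sums are at most $C$ has operator norm at most $C$.

The local covariance of any two components has bounded $\ell^1$ norm. For channels of the process this is (A3). Otherwise (A1) makes it a finite combination of $\Psi$'s with bounded coefficients. By Proposition 1, the covariance matrix of $(Y_1,\dots,Y_T,Z_1,\dots,Z_T)$ therefore has absolute row sums at most $K$, and so operator norm at most $K$. The wavelets have unit norm, so all covariances among the $\xi_m$ and $\eta_m$ are bounded by $K$.

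*Mean.* If $M+2^n\ge\varepsilon T$, the claim holds because $\mathbb E\tilde I_\alpha$ and $\langle\gamma,\Psi_\alpha\rangle$ are both bounded. Otherwise all the wavelets involved are supported in the window $|t-k|<M+2^n$, which lies inside the sample. Then

$$
\mathbb E(\xi_m\eta_m)-\langle\gamma,\Psi_\alpha\rangle=\sum_{t,s}\psi_{j,k+m}(t)\bigl\{\operatorname{Cov}(Y_t,Z_s)-\gamma(s-t)\bigr\}\psi_{l,k+m}(s).
$$

Apply Proposition 1 to $(Y,Z)$ and to $(Z,Y)$. On the window, the matrix in braces has absolute row and column sums at most $K(M+2^n)/T$. Schur's test gives the claim.

*Variance.* For centred jointly Gaussian variables, the formula of Isserlis (1918) gives

$$
\operatorname{Cov}(\xi_m\eta_m,\xi_{m'}\eta_{m'})=\mathbb E(\xi_m\xi_{m'})\,\mathbb E(\eta_m\eta_{m'})+\mathbb E(\xi_m\eta_{m'})\,\mathbb E(\eta_m\xi_{m'}). \tag{10}
$$

Each of the four factors is bounded by $K$. Each also has absolute sum over $m'$ at most $K2^n$. For instance, the row sum bound gives $\sum_{m'}|\mathbb E(\xi_m\eta_{m'})|\le K\|\psi_j\|_1\|\psi_l\|_1$. So the sum of (10) over $m'$ is at most $K\min(M,2^n)$. Sum over $m$ and divide by $(2M+1)^2$. ∎

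### A.4 Process-based estimation

**Proof of Proposition 4 for $J=\log_2T$.** Omit the channels and the argument $k/T$. Put

$$
a_\beta=[\tilde{\mathbf A}^{-1}]_{\alpha\beta},\qquad\varphi=\sum_{\beta\in\mathcal B_{h,J}}a_\beta\Psi_\beta .
$$

Then $\langle\varphi,\Psi_\beta\rangle=\delta_{\alpha\beta}$ for $\beta\in\mathcal B_{h,J}$. Property 2 applied to $\varphi$ gives $\|\varphi\|_2^2=a_\alpha\le K\|\varphi\|_2$. Using it once more, we obtain, uniformly in $J$,

$$
\|\varphi\|_2\le K,\qquad|a_\beta|\le K2^{-|\beta|/2}.
$$

Expanding $\langle\tilde c,\varphi\rangle$ in two ways shows that

$$
\hat S_\alpha^{\mathrm P}-S_\alpha=\sum_{\beta\in\mathcal B_{h,J}}a_\beta\bigl(\tilde I_\beta-\langle\tilde c,\Psi_\beta\rangle\bigr)+\sum_{\beta\in\mathcal B_h,\ |\beta|>J}S_\beta\langle\Psi_\beta,\varphi\rangle .
$$

At most $2h+1$ pairs in the band have a given value of $|\beta|$. By Proposition 2 and Minkowski's inequality, the first sum has root mean square at most

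$$
K\sum_{n=1}^J2^{-n/2}\Bigl\{\frac{M+2^n}T+\min\Bigl(1,\frac{2^{n/2}}{\sqrt M}\Bigr)\Bigr\}\le K\Bigl(\frac MT+\frac1{\sqrt T}+\frac{\log M}{\sqrt M}\Bigr).
$$

For the second sum, (A3) and Property 2 applied to $\tilde c$ give $|S_\beta|\le K|\beta|2^{-|\beta|}$. Also $\|\Psi_\beta\|_2^2\le2^{|\beta|+1}$. So the second sum is bounded in absolute value by

$$
K\sum_{n>J}n2^{-n/2}\le K\frac{\log T}{\sqrt T}.
$$

Since $2\le M\le T$, both $1/\sqrt T$ and $(\log T)/\sqrt T$ are at most $K(\log M)/\sqrt M$. ∎

### A.5 The counterexample

**Proof of Proposition 6.** The spectrum is constant in time and has only two active scales, so (A1)–(A3) hold. Fix $p,q$, let $T$ be large, and write $\hat S$ for the surrogate estimate of $S_{11}^{(p,q)}$. With $\delta_a$ the unit mass at $a$, (2) gives

$$
\chi_l:=2^{(l+1)/2}\Psi_{1l}=-\delta_1+2\delta_{1-2^{l-1}}-\delta_{1-2^l}.
$$

The Gram matrix $\mathbf H$ of $\chi_1,\dots,\chi_J$ is the all-ones matrix plus the tridiagonal matrix with diagonal entries $5$ and off-diagonal entries $-2$. Its eigenvalues are thus at least $1$. Rescaling (4) gives

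$$
\hat S=2(\mathbf H^{-1}\mathbf y)_1,\qquad y_l=2^{(l+1)/2}\tilde I_{1l}\bigl(\tilde X_1^{(p)},X^{(q)}\bigr).
$$

*Variance.* The Haar filters sum to zero, so $X_t^{(q)}=W_t-W_{t-1}$ for a stationary Gaussian moving average $W$ of finite order. With $v=k+m$ and $x_+=\max(x,0)$,

$$
\eta_m:=2^{l/2}d_{l,v}(X^{(q)})=W_v-2W_{(v-2^{l-1})_+}+W_{(v-2^l)_+}.
$$

The coefficient $\xi_m:=d_{1,v}(\tilde X_1^{(p)})$ involves only innovations within a bounded distance of $v$. In particular it is independent of $W_0$. So, uniformly in $l$, the expression (10) is bounded, and for each $m$ it vanishes for all but a bounded number of $m'$. Hence $\operatorname{Var}y_l\le K/M$. Since $\|\mathbf H^{-1}\|\le1$, it follows that $\operatorname{Var}\hat S\le KJ/M\to0$.

*Mean.* By (6), the cross-covariance of $\tilde X_1^{(p)}$ and $X^{(q)}$ is

$$
f=\tfrac14S_{11}^{(p,q)}D\Psi_{11}+\tfrac14S_{22}^{(p,q)}D\Psi_{22}.
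$$

Values of the stationary process outside the sample are independent of $\xi_m$, so $\mathbb Ey_l=\langle f,\chi_l\rangle$ exactly. Let $\Pi$ be the orthogonal projection onto the span of $\chi_1,\dots,\chi_J$. Then $\Pi f=\sum_l(\mathbf H^{-1}\mathbb E\mathbf y)_l\chi_l$. Since $\chi_1(0)=2$ and $\chi_l(0)=0$ for $l>1$, we get $\mathbb E\hat S=(\Pi f)(0)$.

Every $\chi_l$ vanishes at the nonzero even lags, so these lags do not affect $\Pi f$. At all other lags, (7) gives

$$
\tfrac14D\Psi_{11}=\tfrac12\chi_1-\tfrac14\delta_0,\qquad\tfrac14D\Psi_{22}=\tfrac38\delta_0 .
$$

Put $\theta=(\Pi\delta_0)(0)=\|\Pi\delta_0\|_2^2$. Then $1\ge\theta\ge\langle\delta_0,\chi_1\rangle^2/\|\chi_1\|_2^2=2/3$, and

$$
\mathbb E\hat S=\Bigl(1-\frac\theta4\Bigr)S_{11}^{(p,q)}+\frac{3\theta}8S_{22}^{(p,q)} .
$$

The estimate for $(p,q)=(1,2)$ is therefore $3\theta/16+o_P(1)$, and both estimates with $p=q$ are $1+\theta/8+o_P(1)$. It follows that

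$$
\hat\rho_{11}^{(1,2)}(1/2)=\frac{3\theta}{16+2\theta}+o_P(1),\qquad\text{where}\quad\frac{3\theta}{16+2\theta}\ge\frac3{26}>\frac19 .\qquad∎
$$
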